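\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\N{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\DeclareMathOperator{\artanh}{artanh}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{\bf Truncation Thresholds of the Hermite-Galerkin Gain Approximation in the Scalar Feedback Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hermite-Galerkin method for the scalar feedback particle filter (FPF) expands the flux, i.e. density times gain, in $M+1$ Hermite functions and divides it by a density estimate. The existing error estimates concern the flux. This paper asks how large $M$ must be for the quotient to be accurate. Take $N$ independent particles from a finite Gaussian mixture with common variance $v<\frac12$, a nonconstant polynomial observation function, and a Gaussian kernel of bandwidth $N^{-1/5}$. For $\frac25\log N\le M\le N^{2/5}$, we show that the mean square gain error at the particles equals $N^{4/5}\big(\frac{1-v}{1+v}\big)^M+N^{-1/5}M^{-1}$, in probability and up to factors $N^{o(1)}$. The gain thus diverges below an explicit multiple of $\log N$. The rate $N^{-4/5}$ is reached only at $M=N^{2/5+o(1)}$, and a smooth taper lowers this to any positive power of $N$. Letting $N\to\infty$ first fails for light tails. For every positive density bounded by $Ce^{-x^2/(2v)}$ with $v<1/\sqrt2$, and every nonconstant continuous observation function of polynomial growth, the gains are unbounded in mean square as $M\to\infty$. The constant $1/\sqrt2$ is sharp. If $v\le0.647$, then under regularity and growth conditions, along infinitely many $M$ and with probability tending to one, no continuous solution of the mean-field equation outlives a time exponentially small in $M$.
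\end{abstract}

\section{Introduction}\label{sec-1}

Consider the scalar nonlinear filtering problem
\begin{equation}\label{nlf}
dX_t=g(X_t)dt+\sigma dB_t,\qquad dZ_t=h(X_t)dt+dW_t,
\end{equation}
with independent standard Wiener processes $B,W$ and a constant $\sigma\ge0$. The feedback particle filter (FPF) \cite{YMM} represents the posterior by equally weighted particles, which move according to
\begin{equation}\label{fpf}
dX^i_t=g(X^i_t)dt+\sigma dB^i_t+K(X^i_t,t)dZ_t+u(X^i_t,t)dt,\qquad u=-\tfrac12K(h+\hat h)+\tfrac12KK'.
\end{equation}
If $p$ is the current density and $\hat h=\int hp$, the gain $K$ solves the boundary value problem
\begin{equation}\label{bvp}
(pK)'=-(h-\hat h)p,\qquad \lim_{|x|\to\infty}pK=0.
\end{equation}
We call $f=pK$ the flux.

Since $p$ is known only through the particles $X^1,\dots,X^N$, the gain has to be approximated. Constant and Galerkin gains appear in \cite{YLMM}. Gibbs oscillations of the latter were observed in \cite{TM}, and a basis-free method was developed in \cite{TM,TMM}. Well-posedness of the filter was studied in \cite{PRS} for the exact gain and in \cite{PS} for the diffusion map gain. In \cite{WML,WL}, $p$ is replaced by a Gaussian mixture and the equation is solved in closed form for polynomial $h$. Recently, Wang, Sun and Luo \cite{WSL} proposed a method with two steps:
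\begin{enumerate}
\item[1)] Replace $p$ by the kernel density estimator $\rho=\frac1N\sum_ik_\epsilon(\cdot-X^i)$, and $\hat h$ by $\hat h_N=\int h\rho$. As in their experiments, we take $k_\epsilon$ to be the $\N(0,\epsilon^2)$ density.
\item[2)] Compute a Galerkin approximation $f_{N,M}$ of the flux from the first $M+1$ Hermite functions, and set $K_{N,M}=f_{N,M}/\rho$.
\end{enumerate}
They prove two upper bounds for the error of the flux, one in $N$ and one in $M$. For the Gaussian kernel, their bandwidth is $\epsilon\asymp N^{-1/5}$ and their rate in $N$ is $N^{-2/5}$.

The particles, however, are driven by the quotient $K_{N,M}$, whose denominator at a particle can be as small as $(\sqrt{2\pi}N\epsilon)^{-1}$. This couples the two parameters and raises a question that seems not to have been asked: \emph{how many Hermite functions do $N$ particles need?}

It is classical that the convergence of a Hermite series depends on the width of the function relative to the basis. See Cram\'er's condition for Gram-Charlier series \cite{C}, the scaling rule of \cite{T}, and the sharp truncation rates for Gaussians in \cite{Sh}. These results do not treat division by a random density estimate, or the feedback loop. For the gain, rapid decay of the flux turns out to be harmful. By Hardy's uncertainty principle, it prevents the Hermite coefficients from decaying too fast. The truncation error then spreads over $|x|\le\sqrt{2M}$, and near the ends of this interval it exceeds the density. Sampling noise spreads to the tails in the same way.

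The contributions of this paper are threefold.
\begin{enumerate}
\item[1)] For independent particles from a Gaussian mixture with common variance $v<\frac12$, polynomial $h$ and $\epsilon=N^{-1/5}$, we prove matching upper and lower bounds for the gain error when $\frac25\log N\le M\le N^{2/5}$ (Theorem \ref{thm-1}). Consistency has a sharp threshold at $M=2\log N/(5\artanh v)$, and the rate $N^{-2/5}$ needs $M\ge N^{2/5}$. With a taper, $M=N^\eta$ suffices for any $\eta>0$ (Theorem \ref{thm-2}).
\item[2)] With the exact density, the gains diverge in $L^2(p)$ whenever $p\le Ce^{-x^2/(2v)}$ with $v<1/\sqrt2$ and $h$ is nonconstant, continuous and of polynomial growth. This constant is sharp (Theorem \ref{thm-3}).
\item[3)] For $v\le0.647$, under regularity and growth conditions, the mean-field filter breaks down in exponentially short time for infinitely many $M$ (Theorem \ref{thm-4}).
\end{enumerate}
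Throughout, variances are measured in the unit of length of the Hermite basis.

The paper is organized as follows. Section \ref{sec-2} collects facts on Hermite functions and states four lemmas. Section \ref{sec-3} proves the theorems. Section \ref{sec-4} applies them to the test problems of \cite{WSL}, and Section \ref{sec-5} concludes.

\section{Preliminary}\label{sec-2}

The letters $c,C$ denote positive constants that do not depend on $M$, $N$ or $n$.

\subsection{Hermite functions}

Let $\psi_n$ be the orthonormal Hermite functions, $\psi_0=\pi^{-1/4}e^{-x^2/2}$. Let $P_n$ be the orthogonal projection onto $R_n=\mathrm{span}\{\psi_0,\dots,\psi_n\}$, and write $b_n=\int b\psi_n$. We have $\psi_n''=(x^2-2n-1)\psi_n$ and
\begin{equation}\label{ladder}
\psi_n'=\sqrt{\tfrac n2}\psi_{n-1}-\sqrt{\tfrac{n+1}2}\psi_{n+1},\qquad
x\psi_n=\sqrt{\tfrac n2}\psi_{n-1}+\sqrt{\tfrac{n+1}2}\psi_{n+1}.
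\end{equation}
Hence every Schwartz seminorm of $\psi_n$ grows at most polynomially in $n$. The unitary Fourier transform of $\psi_n$ is $(-i)^n\psi_n$. The Mehler and Christoffel-Darboux formulas read
\begin{gather}
\sum_{n\ge0}r^n\psi_n(x)^2=\frac1{\sqrt{\pi(1-r^2)}}\exp\Big(-\frac{1-r}{1+r}x^2\Big),\qquad0\le r<1,\label{mehler}\\
D(x,y):=\sum_{l\le n}\psi_l(x)\psi_l(y)=\sqrt{\tfrac{n+1}2}\,\frac{\psi_{n+1}(x)\psi_n(y)-\psi_n(x)\psi_{n+1}(y)}{x-y}.\label{cd}
\end{gather}
We use the following classical asymptotics \cite[Section 8.22]{Sz}. Fix $y<1$. On $|x|\le y\sqrt{2n}$, consecutive zeros of $\psi_n$ are $O(n^{-1/2})$ apart, and
\begin{equation}\label{pr}
\psi_n^2+\psi_{n+1}^2\asymp n^{-1/2},\qquad|\psi_n'|\le Cn^{1/4}.
\end{equation}
Uniformly on compact sets,
\begin{equation}\label{cos}
\psi_n(x)=\big(\tfrac2{\pi^2n}\big)^{1/4}\big[\cos(\sqrt{2n}\,x-\tfrac{n\pi}2)+o(1)\big].
\end{equation}

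\subsection{The Hermite-Galerkin flux}

Let $\int b=0$ and $f(x)=\int_x^\infty b$. Problem \eqref{bvp} is the case $b=(h-\hat h)p$. The Galerkin system of \cite{WSL} has $M+2$ equations in $M+1$ unknowns. It is solved there by backward recursion, which leaves out the equation $l=0$. The result is the unique $f_M\in R_M$ with
\begin{equation}\label{gal}
\int(f_M'+b)\psi_l=0,\qquad l=1,\dots,M+1.
\end{equation}
For $b=(h-\hat h_N)\rho$, we write $f^N$ and $f_{N,M}$ in place of $f$ and $f_M$.

Put $\iota_n=\int\psi_n$, $\theta(x)=\iota_0^{-1}\int_x^\infty\psi_0$ and $G_n(x)=\int_x^\infty\psi_n-\iota_n\theta(x)$. Integrating \eqref{ladder} gives $G_0=0$ and $\sqrt{n+1}\,G_{n+1}=\sqrt n\,G_{n-1}+\sqrt2\,\psi_n$. So $G_n\in R_{n-1}$, with coefficients in $[0,\sqrt2]$. Since $G_n'=-\psi_n+\iota_n\psi_0/\iota_0$,
\begin{equation}\label{rep}
f_M=\sum_{l=1}^{M+1}b_lG_l.
\end{equation}
Take $n=M+1$ in \eqref{cd}, and define $\Lambda(y)=\int D(t,y)dt$ and
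\begin{equation}\label{S}
S(x,y)=\int_x^\infty D(t,y)dt-1_{y>x}-\theta(x)\big(\Lambda(y)-1\big),\qquad Sb=\int S(\cdot,y)b(y)dy.
\end{equation}
Then $f_M-f=Sb$ if $\int b=0$. For every Schwartz function $b$, we have $Sb=-\sum_{l>M+1}b_lG_l$.

\begin{lemma}[Error kernel]\label{lem-S}
Let $n=M+1\ge2$. Then $|S|\le Cn^C$ on $\R^2$. For $|x|,|y|\le\sqrt n/2$ we have $|S(x,y)|\le C\log n$. If moreover $|x-y|\ge1$, then $|S(x,y)|\le Cn^{-1/2}\log n$.
\end{lemma}

\subsection{Some estimates of the truncation error}

Let $\gamma(b)=\liminf_n\big(-\frac1n\log|b_n|\big)$. The first lemma is a form of the known link between Hermite expansions and Hardy's theorem; see \cite{V}.

\begin{lemma}\label{lem-H}
If $b\ne0$ and $|b(x)|\le C(1+|x|)^Ce^{-x^2/(2v)}$ with $v<1$, then $\gamma(b)\le\artanh v$.
\end{lemma}
\begin{proof}
Otherwise $\sum b_n^2e^{2\gamma'n}<\infty$ for some $\gamma'>\artanh v$. By the Cauchy-Schwarz inequality and \eqref{mehler} with $r=e^{-2\gamma'}$, the Fourier transform satisfies $|\mathcal Fb(\xi)|\le Ce^{-\xi^2\tanh(\gamma')/2}$. Hardy's theorem \cite{H} states that $|b|\le Ce^{-ax^2/2}$ and $|\mathcal Fb|\le Ce^{-a'\xi^2/2}$ with $aa'>1$ force $b=0$. This is a contradiction, because $\tanh\gamma'>v$.
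\end{proof}

A \emph{$v$-mixture} is a finite mixture of Gaussian densities that all have variance $v$.

\begin{lemma}[Gaussian mixtures]\label{lem-G}
Let $b=qp$, where $q\neq0$ is a polynomial and $p$ is a $v$-mixture with $v<1$. Then $\gamma(b)=\gamma:=\artanh v$, and each derivative of $Sb$, including $Sb$ itself, is bounded on $\R$ by $e^{-\gamma M+o(M)}$. For fixed $0<y_1<y_2<1$ and $I=[y_1\sqrt{2M},y_2\sqrt{2M}]$,
\[
\max_I|Sb|\ge e^{-\gamma M-o(M)},\qquad\max_I|(Sb)'|\ge e^{-\gamma M-o(M)}.
\]
These estimates persist if $v$ and the coefficients of $q$ are perturbed by $o(1)$ as $M\to\infty$.
\end{lemma}

The last lemma finds a place far in the tail where $|f_M|$ increases outward.

\begin{lemma}[Outward growth]\label{lem-R}
Let $b$ be as in Lemma \ref{lem-H}, with $\int b=0$ and $\gamma=\gamma(b)$. Let $0<y<1$ satisfy $y^2/v>\gamma$. Along an infinite sequence of $M$, there is an interval $J\subset[y\sqrt{2M},\sqrt{2M}]$ of length $e^{-o(M)}$ on which $f_Mf_M'>0$ and $|f_M|,|f_M'|\ge e^{-\gamma M-o(M)}$. If $b$ is also of the form in Lemma \ref{lem-G}, this holds for all large $M$.
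\end{lemma}

Lemmas \ref{lem-S}, \ref{lem-G} and \ref{lem-R} are proved in the appendix.

\section{Error estimates of the gain and breakdown of the mean-field filter}\label{sec-3}

\subsection{The gain error at the particles}

Let $X^1,\dots,X^N$ be i.i.d. with density $p$, let $\epsilon=N^{-1/5}$, and let $M=M_N$ be deterministic. We study
\[
\cE=\frac1N\sum_{i=1}^N\big(K_{N,M}(X^i)-K(X^i)\big)^2 .
\]
We write $Y_N\preceq Y_N'$ if $\P(Y_N\le N^\eta Y_N')\to1$ for every $\eta>0$, and $Y_N\doteq Y_N'$ if this holds in both directions. ``With high probability'' means with probability tending to one.

\begin{theorem}\label{thm-1}
Let $p$ be a $v$-mixture with $v<\frac12$, let $h$ be a nonconstant polynomial, and put $\gamma=\artanh v$.
\begin{enumerate}
\item[1)] There are $M_0$ and $\delta>0$ such that $\cE\ge N^\delta$ with high probability if $M_0\le M\le\frac25\log N$.
\item[2)] If $\frac25\log N\le M\le N^{2/5}$, then
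\begin{equation}\label{law}
\cE\doteq N^{4/5}e^{-2\gamma M}+N^{-1/5}M^{-1}.
\end{equation}
\item[3)] If $M\ge N^{2/5}$, then $\cE\preceq N^{-3/5}$. If $M\ge N^{2/5+\eta}$ for some $\eta>0$, then $\cE\preceq N^{-4/5}$.
\end{enumerate}
In particular, let $M^*=\frac2{5\gamma}\log N$ and $\eta>0$. In probability, $\cE\to\infty$ if $M_0\le M\le(1-\eta)M^*$, and $\cE\to0$ if $M\ge(1+\eta)M^*$.
\end{theorem}

\begin{proof}
Put $L=\log N$, $\omega=p+N^{-4/5}$ and $\bar\rho=\E\rho$, which is a $(v+\epsilon^2)$-mixture. Define
\[
\|\phi\|_N^2=\frac1N\sum_i\frac{\phi(X^i)^2}{\rho(X^i)^2},\qquad\text{so that}\qquad\cE=\|f_{N,M}-K\rho\|_N^2 .
\]
By passing to subsequences, we may assume $M/L\to m\in[0,\infty]$. Uniformly on $\Omega=[-\sqrt{2L},\sqrt{2L}]$, we have $\bar\rho/p\to1$, $p=N^{o(1)}e^{-x^2/(2v)}$ and $|K|\le L^C$. Let $x_s=\sqrt{2vsL}$, so that $p(x_s)=N^{-s+o(1)}$.

\emph{Step 1: sampling.} With high probability, all particles lie in $\Omega$. Let $\Omega'=\{p\ge L^2N^{-4/5}\}$. By Bernstein's inequality and a union bound, with high probability $p/2\le\rho\le2p$ on $\Omega'$, and every interval in $\Omega'$ of length at least $\epsilon$ holds at least half its expected number of particles. Also $\rho(X^i)\ge cN^{-4/5}$ always. Thus $\rho(X^i)\ge cL^{-2}\omega(X^i)$ for all $i$. For a random function $\phi$ that is symmetric in the particles, Markov's inequality gives
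\begin{equation}\label{up}
\|\phi\|_N^2\preceq\int_\Omega\E[\phi(x)^2\mid X^1=x]\frac{p}{\omega^2}dx,\qquad\text{where}\quad\int_\Omega\frac p{\omega^2}\preceq N^{4/5},\quad\int_\Omega\frac{p^2}{\omega^2}\preceq1.
\end{equation}
On the same event, for every $\phi$ and every interval $J\subset\Omega'$ with $\epsilon\le|J|\le L^{-1}$,
\begin{equation}\label{low}
\|\phi\|_N^2\ge c|J|\min_J(\phi^2/p).
\end{equation}

\emph{Step 2: the error from the kernel density estimator.} For $x\ge0$, write
\[
f^N-K\rho=\Big[\int_x^\infty(h-\hat h)(\rho-p)-K(\rho-p)\Big]-(\hat h_N-\hat h)\int_x^\infty\rho .
\]
For $x<0$, use the integrals over $(-\infty,x)$ instead. Given $X^1=x\in\Omega$, the bracket has second moment at most
$N^{o(1)}\big(\epsilon^4p^2+p/(N\epsilon)+(N\epsilon)^{-2}\big)$.
The three terms come from the bias, the variance and the particle $X^1$ itself. The last integral has conditional second moment at most $N^{o(1)}\omega^2$, and $|\hat h_N-\hat h|\preceq N^{-2/5}$. By \eqref{up},
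\begin{equation}\label{kde}
\|f^N-K\rho\|_N^2\preceq N^{-4/5}.
\end{equation}

\emph{Step 3: upper bounds for the truncation error.} Suppose $m>0$ and $M\le N$. With $q=h-\E\hat h_N$,
\[
f_{N,M}-f^N=S(q\rho)-(\hat h_N-\E\hat h_N)S\rho,\qquad S(q\rho)=\frac1N\sum_jY_j,\quad Y_j=S\big(qk_\epsilon(\cdot-X^j)\big).
\]
For $x\in\Omega$, Jensen's inequality and Lemma \ref{lem-S} give
\begin{equation}\label{var}
\E Y_j(x)^2\le\int S(x,y)^2q(y)^2\bar\rho(y)dy\le N^{o(1)}\big(M^{-1}+p(x)\big).
\end{equation}
Indeed, if $M\le L^3$, all powers of $M$ are $N^{o(1)}$. If $M>L^3$, the region $|y|>\sqrt n/2$ contributes $O(e^{-cM})$, and the rest is split at $|x-y|=1$. The same lemma gives $|Y_1(x)|\le N^{o(1)}$ when $X^1=x$. Combining \eqref{up} with \eqref{var} and with Lemma \ref{lem-G},
\begin{equation}\label{two}
\|S(q\rho-q\bar\rho)\|_N^2\preceq N^{-1/5}M^{-1}+N^{-1},\qquad\|S(q\bar\rho)\|_N^2\preceq N^{4/5}e^{-2\gamma M}+N^{-1}.
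\end{equation}
Both bounds also hold with $1$ in place of $q$, and $|\hat h_N-\E\hat h_N|\preceq N^{-1/2}$. With \eqref{kde}, this yields
\begin{equation}\label{red}
\big(\sqrt\cE-\|S(q\rho)\|_N\big)^2\preceq N^{-4/5}+N^{-1/5}e^{-2\gamma M}.
\end{equation}
The upper bound in \eqref{law} follows, as does the first claim of 3) for $M\le N$. For $M\le N^{2/5}$, the right-hand side of \eqref{red} is smaller than $N^{-1/5}M^{-1}$ by a power of $N$.

Now let $M\ge N^{2/5+\eta}$ and $b=(h-\hat h_N)\rho$. When all particles lie in $\Omega$, we have $\|(x^2-\partial_x^2)^kb\|_{L^2}\le C_kN\epsilon^{-2k}$ for every $k$. Hence $|b_l|\le C_kN(l\epsilon^2)^{-k}$, and $\sup|Sb|\le N^{-2}$ if $k$ is chosen large. Together with \eqref{kde}, this completes 3).

\emph{Step 4: the lower bound from the mean.} Suppose $0<m<\infty$, and fix $0<s'<s<\min(\frac45,\frac mv)$. Then $x_s/\sqrt{2M}\to\sqrt{vs/m}<1$. By Lemma \ref{lem-G}, including its bound on the derivative, $|S(q\bar\rho)|\ge N^{-\gamma m-o(1)}$ on a subinterval of $[x_{s'},x_s]$ of length $N^{-o(1)}$. Apply \eqref{low} and let $s'$ increase to its upper limit. This gives
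\[
\|S(q\bar\rho)\|_N^2\succeq N^{\alpha(m)},\qquad\alpha(m)=\min(\tfrac45,\tfrac mv)-2\gamma m.
\]
By \eqref{two} and \eqref{red}, $\cE\succeq N^{\alpha(m)}$ whenever $\alpha(m)>-\frac15$. For $m\ge\frac25$ we have $\alpha(m)=\frac45-2\gamma m$. This proves \eqref{law} when its first term dominates by a power of $N$. Since $\gamma<1$ and $1/v>2$, we also have $\alpha>0$ on $(0,\frac25]$. This proves 1) when $m$ is bounded away from $0$.

\emph{Step 5: the lower bound from the noise.} To finish 2), we show $\|S(q\rho)\|_N^2\succeq N^{-1/5}M^{-1}$. Fix $0<s<\frac45$ and let $I=[x_s,x_s+L^{-1/2}]$. The estimates \eqref{pr} hold on $I$, because $M\ge\frac25L$ and $v<\frac12$. For $x$ in the left half of $I$, put $x'=x+c_1n^{-1/2}$. If $c_1$ is small, then $x'\in I$ and, by \eqref{pr},
\[
\Big(\int_x^{x'}\psi_n\Big)^2+\Big(\int_x^{x'}\psi_{n+1}\Big)^2\asymp n^{-3/2}.
\]
Insert \eqref{cd} and \eqref{cos} into \eqref{S}. The term with $\theta$ changes by only $O(n^{-1/2}e^{-x^2/2})$, since $\Lambda$ is locally bounded uniformly in $n$ (see the appendix). So, uniformly for $y$ in compact sets,
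\[
S(x,y)-S(x',y)=\frac a{x\sqrt n}\big[\cos(\sqrt{2n}\,y+\vartheta)+o(1)\big],
\]
where $a\asymp1$ and $\vartheta$ depend on $x$ and $n$. Convolution with $k_\epsilon$ multiplies the cosine by $e^{-n\epsilon^2}\ge c$. Consider the event that $X^j$ falls in a fixed bounded interval on which $|h-\hat h|\ge1$. We obtain $\pi_0>0$ and $\lambda=c(nL)^{-1/2}$ such that $Y_j(x)-Y_j(x')$ is above $2\lambda$ with probability at least $2\pi_0$, and below $-2\lambda$ with probability at least $2\pi_0$.

Call $x$ \emph{good} if $Y_j(x)$ lies in each interval of length $\lambda$ with probability at most $1-\pi_0$. One of $x,x'$ is good. Otherwise their difference $Y_j(x)-Y_j(x')$ would lie in an interval of length $2\lambda$ with probability above $1-2\pi_0$. So the good points fill at least a quarter of $I$. With high probability, they carry at least half their expected number $N^{1-s+o(1)}$ of particles.

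For good $x$, the Kolmogorov-Rogozin inequality \cite{E} states that $\sum_{j\ge2}Y_j(x)$ lies in any interval of length $\lambda$ with probability at most $C(\pi_0N)^{-1/2}$. Hence
\[
\P\big(|S(q\rho)(x)|\le\lambda N^{-1/2}L^{-1}\,\big|\,X^1=x\big)\le C/L.
\]
By Markov's inequality, with high probability $|S(q\rho)(X^i)|>\lambda N^{-1/2}L^{-1}$ for $N^{1-s-o(1)}$ particles in $I$. At each of them $\rho\le N^{-s+o(1)}$. Thus $\|S(q\rho)\|_N^2\succeq N^{s-1}M^{-1}$, and we let $s\uparrow\frac45$.

\emph{Step 6: small $m$.} The function $b=(h-\hat h)p$ is nonzero with zero integral, so $b_{M_0+1}\ne0$ for some $M_0\ge0$. For $M\ge M_0$, \eqref{gal} shows that $\int f_{N,M}\psi_{M_0+1}'\to b_{M_0+1}$ in probability. Hence $\|f_{N,M}\|_{L^2}\ge c$ with high probability. Write $f_{N,M}=Qe^{-x^2/2}$, and let $Q^*$ be the maximum of $|Q|$ on $[x_{1/4},x_{1/2}]$. For $M\le L$, Chebyshev's bound on the growth of a polynomial gives
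\[
|Q(x)|\le Q^*C^M\big(1+|x|/\sqrt L\big)^M\le Q^*(eC)^Me^{x^2/4}.
\]
So $Q^*\ge c(eC)^{-M}$. By Markov's inequality for polynomials, $|Q|\ge Q^*/2$ on a subinterval of length $L^{-2}$. Now \eqref{low} gives $\|f_{N,M}\|_N^2\succeq(eC)^{-2M}N^{(1-2v)/4}$, whereas $\|K\rho\|_N\preceq1$. This proves 1) for all $m$ below a fixed positive number.
\end{proof}

The contrast with the flux is marked. At $M\sim M^*$, the estimates above bound the flux error at a fixed point by $N^{-2/5+o(1)}$, which is the rate of \cite{WSL}. At the same $M$, \eqref{law} gives $\cE\doteq1$.

\subsection{A tapered algorithm}

The second term of \eqref{law} comes from the abrupt cutoff in \eqref{rep}. It can be removed by spectral filtering, the standard remedy for Gibbs oscillations \cite{GS}. Fix a smooth function $a$ with $a=1$ on $[0,1]$ and $a=0$ on $[2,\infty)$. For even $M$, run the same backward recursion with $a(2l/M)b_l$ in place of $b_l$.

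\begin{theorem}\label{thm-2}
Under the assumptions of Theorem \ref{thm-1}, the tapered gain satisfies $\cE\preceq N^{-4/5}$ whenever $M\ge N^\eta$ for some $\eta>0$.
\end{theorem}
\begin{proof}
Define $\Lambda$ and $S$ by \eqref{S} from the kernel $D=\sum_la(2l/M)\psi_l\otimes\psi_l$. By \cite[Section 2]{PX}, for every $k$,
\[
|D(x,y)|\le C_k\sqrt M\big(1+\sqrt M|x-y|\big)^{-k}.
\]
So $S$ is bounded. Let $\chi\in C_c^\infty$ equal $1$ on $[-1,1]$. Then $\Lambda(y)=\int D(t,y)\chi(t-y)dt+O(M^{-k})$ for every $k$. The $l$-th Hermite coefficient of $\chi(\cdot-y)$ is at most $C_k((1+y^2)/l)^k$. Hence $\Lambda(y)=1+O(M^{-k})$ for $|y|\le M^{1/4}$, and $S(x,y)=O(M^{-k})$ if also $|x-y|\ge1$. Therefore \eqref{var} holds with $M^{-k}$ in place of $M^{-1}$. The means $S(q\bar\rho)$ and $S\bar\rho$ involve only modes $l>M/2$, so they are $O(e^{-cM})$. The argument of Step 3 and \eqref{kde} give the claim.
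\end{proof}

\subsection{The gain with the exact density}

We next let $N\to\infty$ first. This replaces $\rho$ by $p$, and the gain by $K_M=f_M/p$ with $b=(h-\hat h)p$.

\begin{theorem}\label{thm-3}
\begin{enumerate}
\item[1)] Let $0<p\le Ce^{-x^2/(2v)}$ with $v<1/\sqrt2$. Let $h$ be nonconstant, continuous and of polynomial growth. Then $\limsup_M\|K_M\|_{L^2(p)}^{1/M}>1$, where infinite values are allowed.
\item[2)] Let $p$ be a $v$-mixture with $1/\sqrt2<v<1$, and let $h$ be a nonconstant polynomial. Then $K_M\to K$ in $L^2(p)$ geometrically.
\end{enumerate}
\end{theorem}
\begin{proof}
For $0<a<1$, let $\|\phi\|_a^2=\int\phi^2e^{ax^2}$ and $\lambda=e^{\artanh a}$. By \eqref{mehler},
\[
\sum_nr^n\|\psi_n\|_a^2=\big[(1-a)(1-r)(1-\lambda^2r)\big]^{-1/2}.
\]
Both factors involving $r$ have positive Taylor coefficients, so $\|\psi_n\|_a=\lambda^{n+o(n)}$. It follows that $\|G_n\|_a\le\lambda^{n+o(n)}$. The function $G_ne^{ax^2/2}$ is a dilate of an element of $R_{n-1}$, so \eqref{ladder} gives $\|G_n'\|_a\le C\sqrt n\|G_n\|_a$. Since $\|G_n'\|_a\ge\|\psi_n\|_a-C$, we conclude that $\|G_n\|_a=\lambda^{n+o(n)}$.

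For 1), we may increase $v$ so that $\frac12<v<1/\sqrt2$. Then $a=1/(2v)$ lies in $(v,1)$, and $\|K_M\|_{L^2(p)}\ge c\|f_M\|_a$. By \eqref{rep} and Lemma \ref{lem-H}, for infinitely many $n$,
\[
\|f_{n-1}-f_{n-2}\|_a=|b_n|\,\|G_n\|_a\ge e^{(\artanh a-\artanh v)n-o(n)} .
\]
For 2), choose $a\in(1/(2v),v)$, so that $p\ge ce^{-ax^2}$. Then $\|K_M-K\|_{L^2(p)}\le C\sum_{n>M+1}|b_n|\,\|G_n\|_a$, which decays geometrically by Lemma \ref{lem-G}.
\end{proof}

\subsection{The mean-field filter}

We now close the loop. Let $p_t$ be the conditional density of a particle \eqref{fpf} with gain $\varphi_t/p_t$, where $\varphi_t\in R_M$ is the flux \eqref{gal} computed from $b=(h-\hat h_t)p_t$. Put $F_t(x)=\int_{-\infty}^xp_t$ and $U_t=\int_0^t\varphi_sdZ_s$. Integrating the forward equation of \eqref{fpf} once in $x$ gives
\begin{equation}\label{mf}
\partial_t(F+U)=\frac{\sigma^2}2p'-gp+\frac12(h+\hat h)\varphi+\frac{\varphi\varphi'}{2p}.
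\end{equation}
With the exact flux in place of $\varphi$, this is the Kushner-Stratonovich equation.

A \emph{continuous solution with lifetime $\tau$}, a stopping time, is an adapted family of probability densities $(p_t)_{t<\tau}$ with the following properties almost surely. The function $p$ is jointly continuous, $\hat h_t=\int hp_t$ is finite and continuous, $\varphi\varphi'/p$ is locally integrable, and \eqref{mf} holds in distributions. The density is allowed to touch zero.

\begin{theorem}\label{thm-4}
Let $g$ and $h'$ be continuous and of polynomial growth, with $xg(x)\le C(1+x^2)$ and $h$ nonconstant. Let $X_0$ have a positive $C^1$ density with $p_0+|p_0'|\le Ce^{-x^2/(2v)}$, where $2v\artanh v<1$; this holds for $v\le0.647$. Let $\kappa<2(1/v-\artanh v)$. Then there is an infinite sequence of $M$ along which, for any continuous solutions starting from $p_0$,
\[
\P(\tau>e^{-\kappa M})\to0.
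\]
If $p_0$ is also a Gaussian mixture with a common variance and $h$ is a polynomial, this holds along all $M$.
\end{theorem}

\begin{proof}
Let $\gamma=\gamma((h-\hat h_0)p_0)$. By Lemma \ref{lem-H}, $2\gamma<1/v$. After increasing $\kappa$ if necessary, we can choose $y<1$ and $\eta>0$ with
\begin{equation}\label{par}
\gamma+\eta<\kappa/2<y^2/v-\gamma .
\end{equation}
Take $M$ and $J$ from Lemma \ref{lem-R}. Thus $\varphi_0\varphi_0'>0$ and $|\varphi_0|,|\varphi_0'|\ge A=e^{-\gamma M-o(M)}$ on $J$. Put $T=e^{-\kappa M}$ and $\delta=\sqrt Te^{\eta M}$. Let $\Theta$ be the distribution function with density proportional to $(1+x^2)^{-k}$, where $k$ is large compared with the growth of $g$ and $h'$.

Let $\tau'$ be the minimum of $\tau$, $T$ and the first time at which $|\hat h_t-\hat h_0|=1$. Before $\tau'$, the Hermite coefficients of $\varphi_t$ are at most $M^C$. The assumptions give $\sup_{t\le1}\E|h(X_t)|<\infty$. By the inequalities of Doob and Markov, with high probability,
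\begin{equation}\label{ev}
|U_t|+|U_t'|+|U_t''|\le\tfrac12\delta\Theta'\quad(t<\tau'),\qquad\int_0^T|h(X_t)|dt\le MT.
\end{equation}
We work on this event.

\emph{Step 1: the flux hardly moves.} We claim that
\[
\phi:=F_t+U_t-F_0-\delta(1+t/T)\Theta\le0\qquad(t<\tau').
\]
Suppose this fails on $[0,t_1]\times\R$ for some $t_1<\tau'$. By Scheff\'e's lemma, $(p_t)_{t\le t_1}$ is tight. So $\phi$ attains a positive maximum on this strip, at some $(t_0,x_0)$ with $t_0>0$. There $\phi'=0$, that is,
\[
p=\bar p:=p_0-U'+\delta(1+t/T)\Theta'\ge\tfrac12\delta\Theta'>0.
\]
Near this point, \eqref{mf} reads
\[
\Big(\partial_t-\frac{\sigma^2}2\partial_x^2\Big)\phi=\frac{\sigma^2}2\bar p'-gp+\frac12(h+\hat h)\varphi+\frac{\varphi\varphi'}{2p}-\frac\delta T\Theta,
\]
and the right-hand side is continuous. We have $\bar p+|\bar p'|\le C\Theta'$, $|(h+\hat h)\varphi|\le M^C\Theta'$ and $|\varphi\varphi'|\le M^C(\Theta')^2$. The assumptions on $g$ give $(1+\max(-g,0))\Theta'\le C\Theta$. So at $(t_0,x_0)$ the right-hand side is at most $(M^C/\delta-\delta/T)\Theta$, which is negative for large $M$. Subtract a small multiple of $(x-x_0)^2+t_0-t$ from $\phi$ and mollify. The result violates the weak maximum principle on a small rectangle ending at time $t_0$. The claim follows.

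Thus $F_t-F_0\le C\delta\Theta$. By reflection, $F_t-F_0\ge-C\delta(1-\Theta)$. For $x\ge0$, this gives
\[
|F_t-F_0|\le C\delta(1-\Theta)+\min(C\delta,1-F_0),
\]
and the symmetric bound holds for $x\le0$. Integration by parts shows that $\hat h_t$ and the coefficients $\int(h-\hat h_t)p_t\psi_l$, $l\le M+1$, stay within $\delta M^C$ of their initial values. Hence $\tau'=\min(\tau,T)$. By \eqref{par}, $\|\varphi_t-\varphi_0\|_{C^1}\le\delta M^C\le A/2$. Therefore $\varphi_t\varphi_t'>0$ and $|\varphi_t|\ge A/2$ on $J$ for $t<\tau'$.

\emph{Step 2: the tail runs out of mass.} Choose a smooth $\chi\ge0$ supported in $J$, with $\int\chi=1$ and $\|\chi\|_{C^1}\le e^{o(M)}$. Let $m_t=\int(1-F_t)\chi\ge0$, so that $m_0\le Ce^{-y^2M/v}$. Test \eqref{mf} with $\chi$. The singular term is nonnegative on $J$, so it can only decrease $m_t$. The other drift terms are controlled by \eqref{ev} and $\int p_t=1$. We get
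\[
0\le m_t\le m_0+Te^{o(M)}+\mathcal M_t\quad(t<\tau'),\qquad\mathcal M_t=\int_0^{\min(t,\tau')}\Big(\int\varphi_s\chi\Big)dW_s .
\]
If $\tau>T$, the martingale $\mathcal M$ accumulates quadratic variation at least $A^2T/4$ while staying above $-m_0-Te^{o(M)}$. By time change and the reflection principle, this has probability at most
$C(m_0+Te^{o(M)})/(A\sqrt T)$,
which tends to $0$ by \eqref{par}.
\end{proof}

Theorem \ref{thm-4} bounds the lifetime from above. It does not assert that a solution exists before that time, and it makes no claim about the system with finitely many particles.

\section{Examples}\label{sec-4}

We evaluate the results on the two test problems of \cite{WSL}. The statements are asymptotic, so they do not conflict with the experiments there, which use $N\le200$.

\begin{example}
Let $p=\frac12\N(-1,0.2)+\frac12\N(1,0.2)$ and $h(x)=x$. Then $e^{-2\gamma}=\frac23$, $M^*\approx1.97\log N$, and \eqref{law} becomes
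\[
\cE\doteq N^{4/5}(2/3)^M+N^{-1/5}M^{-1}.
\]
For $M_0\le M\le(1-\eta)M^*$, one Euler step of \eqref{fpf} of fixed length makes the empirical second moment diverge in probability. Indeed, this moment is a nonnegative quadratic polynomial in the increment $\Delta Z$. Its leading coefficient $\frac1N\sum_iK_{N,M}(X^i)^2$ tends to infinity. The increment is independent of the coefficients and has a bounded density.
\end{example}

\begin{example}
Let $g(x)=x(1-x^2)$, $h(x)=x$ and $\sigma>0$. As prior, take the stationary density $p_0\propto\exp((x^2-x^4/2)/\sigma^2)$. It satisfies the tail assumptions for every $v>0$, also after any affine change of variable. So Theorem \ref{thm-3}, part 1), and Theorem \ref{thm-4} apply for every fixed centre and scale of the Hermite basis, the latter with every $\kappa$. For a prior with Gaussian tails, by contrast, a sufficiently narrow basis avoids the hypotheses of these two negative results.
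\end{example}

\section{Conclusions and future works}\label{sec-5}

For light-tailed densities, the truncation order of the Hermite-Galerkin gain cannot be chosen independently of the number of particles. For independent samples from Gaussian mixtures with $v<\frac12$, polynomial $h$ and $\epsilon=N^{-1/5}$, we located two thresholds. Consistency begins at $M=2\log N/(5\artanh v)$, and the root mean square rate $N^{-2/5+o(1)}$ at $M=N^{2/5+o(1)}$. A taper lowers the second threshold to any power of $N$. Under the tail conditions of Theorems \ref{thm-3} and \ref{thm-4}, sending $N$ to infinity first gives divergent gains and a mean-field equation that breaks down.

Three questions remain open. One is whether \eqref{law} holds for the dependent particles of the running filter. Another is the best constant in Theorem \ref{thm-4}, which we do not claim to be sharp. The third is to describe the many-particle limit after the breakdown time.

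\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-S}]
The global bound is immediate from \eqref{S}. For the others, we first show that for every interval $J$,
\begin{equation}\label{int}
\Big|\int_J\psi_n\Big|\le Cn^{-1/4}\log n,\qquad\text{and}\qquad\Big|\int_J\psi_n\Big|\le Cn^{-3/4}\ \text{ if }J\subset[-\sqrt n,\sqrt n].
\end{equation}
The second bound follows from $\psi_n=-\psi_n''/(2n+1-x^2)$, the second mean value theorem and \eqref{pr}. For the first, the region $|x|>n$ contributes at most $Cn^{-3/2}\|x^2\psi_n\|_{L^2}\le Cn^{-1/2}$. By Parseval's identity, the rest is at most $C\int|\psi_n(\xi)|\min(n,|\xi|^{-1})d\xi$. Now use \eqref{pr} on $|\xi|\le\sqrt n$ and the Cauchy-Schwarz inequality outside.

Next, $\Lambda=\sum_{l\le n}\iota_l\psi_l$, where $|\iota_l|=\sqrt{2\pi}|\psi_l(0)|\le C(l+1)^{-1/4}$. For $l<n$ we have $\int\Lambda'\psi_l=-\int\psi_l'=0$. So $\Lambda'$ is a combination of $\psi_n$ and $\psi_{n+1}$ with coefficients $O(n^{1/4})$. By \eqref{int}, the oscillation of $\Lambda$ on $[-\sqrt n,\sqrt n]$ is $O(n^{-1/2})$. Since $\int(\Lambda-1)\psi_0=0$, we get $\Lambda=1+O(n^{-1/2})$ on this interval.

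Let $|y|\le\sqrt n/2$ and $y<x\le\sqrt n$. Insert \eqref{cd}, split the integral at $\sqrt n$, and apply the second mean value theorem with \eqref{int}. This gives
\[
\Big|\int_x^\infty D(t,y)dt\Big|\le Cn^{-1/2}\big((x-y)^{-1}+\log n\big).
\]
The range $x-y\le n^{-1/2}$ is covered by $|D|\le C\sqrt n$, which follows from \eqref{mehler} with $r=1-1/n$. For $x<y$, use $\int_x^\infty D-1=\Lambda-1-\int_{-\infty}^xD$ and symmetry.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-G}]
\textbf{Coefficients.} Let $\cA=\partial_x+x/v$ and $\Pi(z)=\prod_j(z-\mu_j/v)^{1+\deg q}$, where the $\mu_j$ are the means of the mixture. Let $d=\deg\Pi$. Then $\Pi(\cA)b=0$. By \eqref{ladder},
\[
(\cA b)_n=(v^{-1}+1)\sqrt{\tfrac{n+1}2}\,b_{n+1}+(v^{-1}-1)\sqrt{\tfrac n2}\,b_{n-1}.
\]
So the vectors $\beta_n=(b_{n-d+1},\dots,b_{n+d})$ satisfy $\beta_n=\mathsf T_n\beta_{n-1}$, where $\mathsf T_n$ tends to the companion matrix $\mathsf T$ of $(z^2+\frac{1-v}{1+v})^d$. All eigenvalues of $\mathsf T$ have modulus $e^{-\gamma}$. No $\beta_n$ with $n$ large vanishes, since otherwise $b\in R_n$, which is impossible for $v<1$.

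We argue as in the Poincar\'e-Perron theorem. Given $\eta>0$, choose $k$ with $\|\mathsf T^{\pm k}\|<e^{(\mp\gamma+\eta)k}$. Beyond some index $n_0$, the same bounds hold for products of $k$ consecutive $\mathsf T_n$ and for their inverses. Hence
\[
ce^{-(\gamma+\eta)n}\le|\beta_n|\le Ce^{-(\gamma-\eta)n}\qquad(n\ge n_0).
\]
By continuity, this is uniform under small perturbations of $v$ and $q$. It gives $\gamma(b)=\gamma$ and the upper bounds.

\textbf{Lower bounds.} With $n=M+1$, let
\[
\zeta=\Pi(\cA)(b-P_nb)=-\Pi(\cA)P_nb.
\]
The two expressions show that $\zeta$ contains only the modes $n-d+1,\dots,n+d$. By the first, its lower $d$ coefficients are a triangular transform of $b_{n+1},\dots,b_{n+d}$. By the second, its upper $d$ coefficients are a triangular transform of $b_{n-d+1},\dots,b_n$. In both, the entries are $O(n^{d/2})$ and the diagonal has exactly this order. So $\|\zeta\|_{L^2}\ge c|\beta_n|$.

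By \eqref{ladder}, $\zeta=Q_0\psi_n+Q_1\psi_{n+1}$ with polynomials of degree at most $d$. Let $Q^*=\max_I(|Q_0|+|Q_1|)$. Equivalence of norms in the variable $x/\sqrt n$ gives $|Q_j|\le CQ^*(1+|x|/\sqrt n)^d$ on $\R$ and $|Q_j'|\le CQ^*/\sqrt n$ on $I$. The first bound yields $\|\zeta\|_{L^2}\le CQ^*$. Evaluate $\zeta$ at the zeros of $\psi_n$ and of $\psi_{n+1}$ in $I$ nearest to the point where $Q^*$ is attained. By the second bound and \eqref{pr},
\[
\max_I|\zeta|\ge cn^{-1/4}Q^*\ge e^{-\gamma M-o(M)}.
\]
Now $(Sb)'$ differs from $b-P_nb$ by a multiple of $\psi_0$ with coefficient at most $e^{-\gamma M+o(M)}$, and $\psi_0$ is exponentially small on $I$. So some derivative of $Sb$ of order between $1$ and $d+1$ has maximum at least $e^{-\gamma M-o(M)}$ on $I$. On intervals of length at least one, the Landau-Kolmogorov inequality
$\|\phi^{(j)}\|_\infty\le C\|\phi\|_\infty^{1-j/k}\|\phi\|_{C^k}^{j/k}$
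holds for $j<k$. Apply it on $I$ to $\phi=Sb$ and $\phi=(Sb)'$ with $k=d+2$, and use the upper bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-R}]
Let $I=[y\sqrt{2M},\sqrt{2M}]$, and let $I'$ be its middle third. On $I$ we have $|b|\le e^{-(\gamma+c)M}$. Take a sequence of $n$ with $|b_n|=e^{-\gamma n+o(n)}$. Since $f_{n-1}'-f_{n-2}'=b_nG_n'$, \eqref{pr} shows that for $M=n-1$ or $M=n-2$,
\begin{equation}\label{big}
|f_M'(x_0)|\ge e^{-\gamma M-o(M)}\quad\text{for some }x_0\in I'.
\end{equation}
For $b$ as in Lemma \ref{lem-G}, \eqref{big} holds for all large $M$, because $f_M'=(Sb)'-b$.

The residual is $\varrho:=f_M'+b=(b-P_{M+1}b)+c_M\psi_0$, where $c_M=\sum_{l\le M+1}b_l\iota_l/\iota_0$. Both terms have $L^2$ norm at most $e^{-\gamma M+o(M)}$. For $c_M$, this is trivial if $\gamma=0$, and it follows from $\sum_lb_l\iota_l=\int b=0$ if $\gamma>0$. The Gaussian factor of $f_M'$ varies by a bounded ratio on subintervals of $I$ of length $M^{-1/2}$. The polynomial inequalities of Markov and Nikolskii on these subintervals give
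\begin{equation}\label{second}
\max_I|f_M''|\le M^C\|f_M'\|_{L^2(I)}\le e^{-\gamma M+o(M)}.
\end{equation}

Let $\chi=\psi_0(\cdot-x_0)$. Its squared Hermite coefficients are the Poisson weights with mean $x_0^2/2\in[cM,(1-c)M]$. Hence $\int\chi\psi_0$ and $\|\chi-P_{M+1}\chi\|_{L^2}$ are $O(e^{-cM})$, and so is $\|\chi\|_{L^2(\R\setminus I)}$. It follows that
\[
\Big|\int_If_M'\chi\Big|\le\Big|\int_\R\varrho\chi\Big|+\int_{\R\setminus I}|\varrho|\chi+\int_I|b|\chi\le e^{-(\gamma+c)M}.
\]
On the other hand, $\int_I|f_M'|\chi\ge e^{-\gamma M-o(M)}$ by \eqref{big} and \eqref{second}. So $f_M'$ takes values of this size with both signs. By \eqref{second}, there are intervals $J_1,J_2\subset I$ of length $\ell=e^{-o(M)}$, with $J_1$ to the left of $J_2$, on which $f_M'$ has opposite signs and modulus at least $A=e^{-\gamma M-o(M)}$. Replacing $b$ by $-b$ if necessary, assume $f_M'\ge A$ on $J_1$.

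If $f_M\ge0$ at the midpoint of $J_1$, take $J$ to be the last quarter of $J_1$. If $f_M\le0$ at the midpoint of $J_2$, take the last quarter of $J_2$. Otherwise $f_M$ rises from a negative value in $J_1$ to at least $A\ell/2$ at the left end of $J_2$. At some point in between, $f_M\ge A\ell/4$ and $f_M'\ge A\ell/(4|I|)$. By \eqref{second}, these bounds persist up to a factor $2$ on an interval $J$ of length $e^{-o(M)}$ to the right of that point.
\end{proof}

\end{document}
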